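\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\num}{\nu_n^{\mathrm{man}}}
\newcommand{\nue}{\nu_n^{\mathrm{eq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Random Losses and the Existence of Nash Equilibrium for Production Control with Sticky Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sticky-price production game of Jiang, Li and Yu, each of $n$ firms loses $\gamma$ times its output rate at the jumps of a Poisson process with intensity $\lambda$. The mean field limit depends on the losses only through $\lambda\gamma$. We show that the existence of an equilibrium in the finite game depends on $\nu=\lambda\gamma^2$. We consider identical firms with square-integrable open-loop controls and no sign constraints. For every $n\geq2$, we compute the value of $\nu$ above which a firm can earn unbounded profit, and we give an explicit necessary and sufficient condition for a unique Nash equilibrium from every initial state. For large $n$, with $\lambda\gamma$ and the remaining parameters fixed, there are two sharp thresholds for $\nu$, of orders $n$ and $n^2$. Below the first, the equilibrium exists and is unique. Strictly between them, best responses exist and are unique, but there is no $\varepsilon$-Nash equilibrium for small $\varepsilon$. We also find the least number of firms that supports an equilibrium when losses are small, and strictly concave examples with infinitely many equilibria.
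\end{abstract}

\section{Introduction}

In this paper, we ask when the production game of Jiang, Li and Yu \cite{JLY} has a Nash equilibrium. In that game, firm $i\in\{1,\ldots,n\}$ steers its output rate $X^i$ by a control $u^i$ at a quadratic cost, and all firms sell at a sticky price $P$:
\begin{equation}\label{eq:model}
\begin{aligned}
dX^i_t&=X^i_t(-\mu\,dt+\sigma\,dW^i_t)+u^i_t\,dt,\\
dP_t&=\alpha\Big(\beta-\frac1n\sum_{j=1}^nX^j_t-P_t\Big)dt+\frac{\alpha\gamma}{n}\sum_{j=1}^nX^j_t\,dN^j_t .
\end{aligned}
\end{equation}
At each jump of the Poisson process $N^j$, which has intensity $\lambda$, the quantity $\gamma X^j$ fails to reach the market and the price reacts. It is shown in \cite{JLY} that the mean field game, in the sense of \cite{HMC,LL}, has a unique bounded solution, and that this solution yields an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$. The losses enter it only through the product $\lambda\gamma$. Exact equilibria of the finite game are not studied there.

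Earlier sticky-price models have no such losses. Fershtman and Kamien \cite{FK} and Cellini and Lambertini \cite{CL} compute equilibria of deterministic models. Wang and Huang \cite{WH} treat a large market with additive output noise, and exploit a passivity property of the price equation. The losses in \eqref{eq:model} create two new effects. First, a firm controls the variance of the price through its own output. Flexible producers gain from price variability (Oi \cite{Oi}), so a firm may generate noise and then profit from it. This is an analogue of price manipulation in the sense of Huberman and Stanzl \cite{HS}. Second, a price jump moves the output of all firms, and this changes the size of the following jumps.

We determine the strength of both effects in terms of $\nu=\lambda\gamma^2$. We take identical firms and deterministic initial states. We keep the equilibrium notion of \cite{JLY}: controls are open-loop and square-integrable, and outputs and prices may be negative. For every $n\ge2$, we find an explicit manipulation threshold $\num$ (Theorem \ref{thm:man}) and an exact criterion for unique solvability from every initial state (Theorem \ref{thm:crit}). When $\nu/(1-\lambda\gamma)^2$ is small, an equilibrium exists if and only if $n\geq n^*$, where
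\[
n^*\sim\frac{\alpha(1-c)\,\lambda^2\gamma^4}{8r(2\alpha+\rho)(1-\lambda\gamma)^3}
\]
as that ratio tends to zero (Theorem \ref{thm:small}). Here $r$, $c$ and $\rho$ are the adjustment cost, the production cost ratio and the discount rate.

In a large market the second effect comes first (Theorem \ref{thm:large}). With $\lambda\gamma$ and the other parameters fixed and $n$ large, an equilibrium exists if and only if $\nu<\nue$, where $\nue\sim C_1n$, whereas $\num\sim C_2n^2$. Both constants are explicit. If $\nu/n$ tends to a limit above $C_1$, no strategies at all form an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$, although the mean field game is unchanged and each firm's problem is strictly concave. This regime of rare large losses lies outside the assumptions of \cite{JLY}, where $\nu$ stays bounded.

For general stochastic linear-quadratic games, Sun and Yong \cite{SY} and Li et al.\ \cite{LSY} reduce open-loop equilibria to a convexity condition and a forward-backward system; see also Wu et al.\ \cite{WLXZ} for Markovian jumps. Our task is to decide when these conditions hold. In deterministic infinite-horizon games this is done through stable invariant subspaces (Engwerda \cite{Eng}), and \cite{Count} gives a recent count of stable roots for policy games in the tradition of Blanchard and Kahn \cite{BK}. The collective failure found here is different, since it occurs while the expected states of the candidate equilibrium are stable. We use two known ideas: completion of squares with a Riccati inequality, as in Ait Rami and Zhou \cite{AZ}, and the mean-square loop gain of Willems and Blankenship \cite{WB}. The game has two such gains. The forward gain governs existence and the backward gain governs uniqueness.

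Section \ref{sec:model} sets up the game and two tools. Section \ref{sec:single} treats the problem of a single firm. Section \ref{sec:nash} proves the criterion and applies it to small losses and to non-uniqueness. Section \ref{sec:large} is devoted to large markets.

\section{Problem Formulation}\label{sec:model}

Let $n\geq2$. The Brownian motions $W^i$ and the Poisson processes $N^i$ in \eqref{eq:model} are independent, and $(\mathcal F_t)$ is their augmented natural filtration. The initial state $(X_0^1,\ldots,X_0^n,P_0)\in\R^{n+1}$ is deterministic. The set $\mathbb U$ of admissible controls consists of the adapted r.c.l.l.\ processes with $\Ex\int_0^\infty e^{-\rho t}u_t^2dt<\infty$. Firm $i$ maximizes
\[
R_i(u)=\Ex\int_0^\infty e^{-\rho t}\big((1-c)P_tX^i_t-r(u^i_t)^2\big)dt .
\]

\begin{definition}
The Nash gap of $u\in\mathbb U^n$ is
\[
\mathcal E(u):=\max_{1\le i\le n}\Big[\sup_{v\in\mathbb U}R_i(v,u^{-i})-R_i(u)\Big].
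\]
We call $u$ a Nash equilibrium if $\mathcal E(u)=0$, and an $\varepsilon$-Nash equilibrium if $\mathcal E(u)\leq\varepsilon$.
\end{definition}

The following assumption, taken from \cite{JLY}, is in force in all statements.
\begin{description}
\item[(A)] The constants $\alpha,\beta,\rho,\mu,\sigma,\gamma,\lambda,r,c$ are positive, $c<1$, $\sigma^2<2\mu$ and $\lambda\gamma<1$.
\end{description}
We describe the losses by $\eta:=1-\lambda\gamma$ and $\nu:=\lambda\gamma^2$. Each $(\eta,\nu)\in(0,1)\times(0,\infty)$ comes from exactly one pair $(\lambda,\gamma)$. Put
\[
a:=\alpha+\frac\rho2,\qquad m:=\mu+\frac\rho2,\qquad \kappa:=\frac{\alpha\eta(1-c)}{2r},\qquad k:=\frac\kappa n,\qquad s:=\frac{k\sqrt\nu}{\eta},
\]
and $M^j_t:=(N^j_t-\lambda t)/\sqrt\lambda$. For a vector $x\in\R^n$, write $\bar x:=\frac1n\sum_jx^j$ and $\tilde x^i:=x^i-\bar x$.

From now on we multiply $X^i$ and $u^i$ by $e^{-\rho t/2}$, and $P$ by $\frac{1-c}{2r}e^{-\rho t/2}$, without changing the notation. With $f_t:=\kappa\beta\eta^{-1}e^{-\rho t/2}$, the dynamics become
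\begin{equation}\label{eq:state}
dX^i=(-mX^i+u^i)dt+\sigma X^idW^i,\qquad dP=(f-aP-\kappa\bar X)dt+s\sum_jX^jdM^j .
\end{equation}
Let $\cH$ be the Hilbert space of predictable processes with $\|Y\|^2:=\Ex\int_0^\infty|Y_t|^2dt<\infty$. We identify an r.c.l.l.\ process with its left-continuous version. Then $\mathbb U$ is a dense subspace of $\cH$, and
\[
R_i(u)=r\big(2\ip{P}{X^i}-\|u^i\|^2\big).
\]

Let $B$ range over the $2n$ martingales $W^j,M^j$. We denote by $\cS$ the set of $Y\in\cH$ of the form
\[
dY=\dot Y\,dt+\sum_BD^BY\,dB,\qquad \dot Y,\ D^BY\in\cH .
\]
Since $\sigma^2<2m$, It\^o's formula shows that $X^i,P\in\cS$ for every $u\in\cH^n$, and that they depend continuously on $u$. For $Y,Z\in\cS$, the function $\Ex[Y_tZ_t]$ and its derivative are integrable, so the function vanishes at infinity. Hence
\begin{equation}\label{eq:ibp}
Y_0Z_0+\ip{\dot Y}{Z}+\ip{Y}{\dot Z}+\sum_B\ip{D^BY}{D^BZ}=0 .
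\end{equation}
By martingale representation (see \cite{TL}), every $\phi\in\cH^d$ can be written as
\[
\phi_\tau=\Ex\phi_\tau+\sum_B\int_0^\tau\phi^B_{\tau,t}\,dB_t,\qquad \sum_B\Ex\int_0^\infty\!\!\int_0^\tau|\phi^B_{\tau,t}|^2dt\,d\tau\leq\|\phi\|^2 .
\]
A matrix is called stable if its eigenvalues have negative real parts, and $|\cdot|$ denotes its operator norm.

\begin{lemma}\label{lem:back}
Let $A$ be a stable $d\times d$ matrix and $\phi\in\cH^d$. The equation $\dot Y=-AY-\phi$ has exactly one solution in $\cS^d$. It satisfies
\[
Y_t=\Ex\Big[\int_t^\infty e^{A(\tau-t)}\phi_\tau d\tau\,\Big|\,\mathcal F_t\Big],\qquad D^BY_t=\int_t^\infty e^{A(\tau-t)}\phi^B_{\tau,t}\,d\tau,
\]
together with $\|Y\|\leq\|\phi\|\int_0^\infty|e^{At}|dt$ and $\sum_B\|D^BY\|^2\leq\|\phi\|^2\int_0^\infty|e^{At}|^2dt$.
\end{lemma}

\begin{proof}
Define $Y$ and $D^BY$ by these formulas. The bounds follow from the inequalities of Young and Cauchy--Schwarz. The stochastic Fubini theorem gives
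\[
e^{At}Y_t+\int_0^te^{A\tau}\phi_\tau d\tau=Y_0+\sum_B\int_0^te^{A\tau}D^BY_\tau\,dB_\tau,
\]
so $Y$ is a solution. If $Y$ is the difference of two solutions, then $e^{At}Y_t$ is a martingale in $\cH^d$, and hence is zero.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $d\le n$. Let $\mathbf G,\mathbf H:[0,\infty)\to\R^{d\times d}$ be bounded, with columns $\mathbf G^j,\mathbf H^j$. Suppose that $\Gamma:=\int_0^\infty(\sigma^2|\mathbf G^j|^2+s^2|\mathbf H^j|^2)dt$ is finite and independent of $j$. Define $S$ on $\cH^d$ by
\[
(Sv)_t:=\sum_{j=1}^d\int_0^tv^j_\tau\big(\sigma\mathbf G^j(t-\tau)\,dW^j_\tau+s\mathbf H^j(t-\tau)\,dM^j_\tau\big).
\]
{\bf(i)} We have $S^*S=\Gamma I$, and $Sv$ is orthogonal to all deterministic functions. In particular, $I-S$ is invertible if $\Gamma<1$. If $X\in\cH^d$ and $X-SX$ is deterministic, then $(1-\Gamma)\|X\|^2=\|\Ex X\|^2$.

\noindent{\bf(ii)} The kernel of $I-S^*$ is $\{0\}$ if $\Gamma\leq1$, and is infinite-dimensional if $\Gamma>1$.
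\end{lemma}

\begin{proof}
Part (i) follows from It\^o's isometry and Fubini's theorem. For (ii), let $\zeta=S^*\zeta$. If $\Gamma\leq1$, then $\|\zeta-S\zeta\|^2=(\Gamma-1)\|\zeta\|^2\le0$, so $\zeta=S\zeta$. Thus $\Ex|\zeta_t|^2\leq C\int_0^t\Ex|\zeta_\tau|^2d\tau$, and Gronwall's lemma gives $\zeta=0$.

If $\Gamma>1$, take any deterministic $\zeta^0\in\cH^d$, so that $S^*\zeta^0=0$. The series $\zeta=\sum_{j\geq0}\Gamma^{-j}S^j\zeta^0$ converges, and satisfies $S^*\zeta=\zeta$ and $\Ex\zeta=\zeta^0$.
\end{proof}

Our kernels will come from the matrices
\[
A(h,\theta,\varkappa):=\begin{pmatrix}-h&\theta\\-\varkappa&-a\end{pmatrix}.
\]
With $y=a+h$ and $q=ah+\varkappa\theta$, such a matrix is stable if and only if $y>0$ and $q>0$. The first row $(G,H)$ of $e^{At}$ has Laplace transform $(z+a,\theta)/(z^2+yz+q)$. In the stable case, Plancherel's theorem gives
\begin{equation}\label{eq:H2}
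\int_0^\infty G^2dt=\frac{q+a^2}{2yq},\qquad\int_0^\infty H^2dt=\frac{\theta^2}{2yq}.
\end{equation}

\section{The Control Problem of a Single Firm}\label{sec:single}

This section studies the reward of one firm when the controls of its rivals are fixed. We first compute its gradient and then decide when it is concave.

\subsection{The optimality condition}

If firm $i$ adds $v\in\cH$ to its control, then $(X^i,P)$ changes by $(x,p)$, where $x_0=p_0=0$ and
\begin{equation}\label{eq:var}
dx=(-mx+v)dt+\sigma x\,dW^i,\qquad dp=(-ap-kx)dt+sx\,dM^i .
\end{equation}
Define the bounded quadratic form $Q(v):=\|v\|^2-2\ip{p}{x}$. By symmetry, its sign properties do not depend on $i$.

Given $u\in\cH^n$, let $\pi^i,g^i\in\cS$ solve the adjoint equations
\begin{equation}\label{eq:adj}
\dot\pi^i=a\pi^i-X^i,\qquad \dot g^i=mg^i-P+k\pi^i-\sigma D^{W^i}g^i-sD^{M^i}\pi^i .
\end{equation}
They exist and are unique by Lemma \ref{lem:back}. For $g^i$ one iterates on $D^{W^i}g^i$, which is a contraction with constant $\sigma/\sqrt{2m}<1$. Set $\xi^i:=u^i-g^i$.

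\begin{lemma}\label{lem:foc}
For all $u\in\cH^n$ and $v\in\cH$,
\begin{equation}\label{eq:expand}
R_i(u^i+v,u^{-i})-R_i(u)=-r\big(2\ip{\xi^i}{v}+Q(v)\big).
\end{equation}
Consequently, $u$ is a Nash equilibrium if and only if $Q\geq0$ and $\xi=0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:expand} equals $r\big(2\ip Px+2\ip p{X^i}-2\ip{u^i}v-Q(v)\big)$. Applying \eqref{eq:ibp} to $(\pi^i,p)$ and to $(g^i,x)$ gives
\[
\ip p{X^i}=\ip{sD^{M^i}\pi^i-k\pi^i}{x},\qquad \ip{g^i}v=\ip{P+sD^{M^i}\pi^i-k\pi^i}{x}.
\]
This proves \eqref{eq:expand}. The last assertion follows because $\mathbb U$ is dense in $\cH$ and $g^i\in\mathbb U$.
\end{proof}

\subsection{The manipulation threshold}

For $h\in\R$ and $k\geq0$, define
\begin{gather*}
\ell(h):=(m-h)(m+h-\sigma^2),\qquad \Lambda_k(h):=\tfrac12\Big(a+h+\sqrt{(a+h)^2+2k/a}\Big),\\
F_k(h):=2a\Lambda_k(h)\big(\Lambda_k(h)\ell(h)+2k\big),\qquad F^*(k):=\sup_{h\in\R}F_k(h).
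\end{gather*}

\begin{lemma}\label{lem:F}
The supremum $F^*(k)$ is attained and positive. Moreover, $F^*(k)\to F^*(0)$ as $k\to0$, and $F^*(k)\sim\sqrt{8a}\,k^{3/2}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The function $\Lambda_k$ is nondecreasing, and $F_k(m)=4ak\Lambda_k(m)\geq\sqrt{8a}\,k^{3/2}$. Also $F_0(\sigma^2/2)>0$. For $h\leq-a-m$ we have $\ell(h)<0$, so $F_k(h)\leq F_k(m)$. For $h\geq m+(2k)^{1/3}$ we have $-\Lambda_k(h)\ell(h)\geq(h-m)^3\geq2k$, so $F_k(h)\leq0$.

It therefore suffices to maximize over $[-a-m,\,m+(2k)^{1/3}]$. This gives attainment and continuity at $k=0$. On this interval $\ell\leq m^2$, and $\Lambda_k\leq(1+o(1))\sqrt{k/(2a)}$ as $k\to\infty$. This gives the matching upper bound.
\end{proof}

We set
\[
\num:=\frac{\eta^2F^*(k)}{k^2},\qquad k=\frac{\kappa}{n},
\]
so that $\nu-\num$ has the sign of $s^2-F^*(k)$.

\begin{theorem}\label{thm:man}
We have $Q\geq0$ if and only if $\nu\leq\num$. Moreover, for every initial state and all admissible controls $u^{-i}$ of the rivals:

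\noindent{\bf(i)} if $\nu<\num$, then $R_i(\cdot,u^{-i})$ is strictly concave and has exactly one maximizer in $\mathbb U$;

\noindent{\bf(ii)} if $\nu>\num$, then $\sup_{v\in\mathbb U}R_i(v,u^{-i})=+\infty$.
\end{theorem}

\begin{remark}
The proof uses only the parameters of firm $i$, so the theorem also applies, firm by firm, to the heterogeneous model of \cite{JLY}. Part (ii) shows that the restriction to large $n$ in \cite[Lemma 4.4]{JLY} cannot be removed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:man}]
For $h\in\R$, let $\theta=1/\Lambda_k(h)$ and $\psi=\theta^2/(2a)$. Then $(a+h)\theta+k\psi=1$ and $\psi F_k(h)=\ell(h)+2k\theta$. Put $L:=(m-h)x+\theta p$. Applying \eqref{eq:ibp} to the three terms of $(m-h)x^2+2\theta xp+\psi p^2$, we get
\[
2\ip vL=\big[(m-h)(2m-\sigma^2)+2k\theta-s^2\psi\big]\|x\|^2+2\big[(m+a)\theta+k\psi\big]\ip xp+\theta^2\|p\|^2 .
\]
Expanding $\|v-L\|^2$ now yields
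\begin{equation}\label{eq:square}
Q(v)=\|v-L\|^2+\psi\big(F_k(h)-s^2\big)\|x\|^2 .
\end{equation}
Taking for $h$ a maximizer of $F_k$, we see that $Q\geq0$ if $s^2\leq F^*(k)$.

If $s^2<F^*(k)$, then $Q(v)\geq\|x\|^2/C$ for some $C>0$. Since $\|p\|\leq C\|x\|$, we also have $Q(v)\geq\|v\|^2-2C\|x\|^2$. Thus $Q$ is coercive, and $R_i(\cdot,u^{-i})$ has a unique maximizer in $\cH$. By \eqref{eq:expand} it satisfies $u^i=g^i\in\mathbb U$. This proves (i).

Now let $s^2>F^*(k)$. Regard $y=a+h$ and $q=ah+k\theta$ as functions of $h$, and let $h_1\geq-a$ be the largest zero of $yq$. On $(h_1,\infty)$ the matrix $A(h,\theta,k)$ is stable, and
\[
\Gamma(h):=\frac{\sigma^2(q+a^2)+s^2\theta^2}{2yq}
\]
is continuous. It tends to $\infty$ as $h\downarrow h_1$ and to $0$ as $h\to\infty$. Let $h_2>h_1$ be the largest solution of $\Gamma(h)=1$.

For $h>h_2$, use the feedback $v=L+\mathbf 1_{[0,1)}$ in \eqref{eq:var}. Variation of constants gives $x=G*\mathbf 1_{[0,1)}+Sx$. Here $(G,H)$ is the first row of $e^{A(h,\theta,k)t}$, and $S$ is the operator of Lemma \ref{lem:iso} with $d=1$, driven by $(W^i,M^i)$. By \eqref{eq:H2} its gain is $\Gamma(h)<1$. Hence $x,p,v\in\cH$ and
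\[
\|x\|^2=\frac{\|G*\mathbf 1_{[0,1)}\|^2}{1-\Gamma(h)} .
\]
As $h\downarrow h_2$, the numerator and $\psi$ have positive limits. By \eqref{eq:square},
\[
Q(v)\leq1-\psi\big(s^2-F^*(k)\big)\|x\|^2\longrightarrow-\infty .
\]
So $Q(v)<0$ for some $v\in\mathbb U$. Large multiples of $v$ in \eqref{eq:expand} give (ii).
\end{proof}

\section{The Nash Equilibrium Problem}\label{sec:nash}

By Lemma \ref{lem:foc}, it remains to solve \eqref{eq:state} and \eqref{eq:adj} with $u=g$. We reduce this system to one scalar equation and two inequalities.

\subsection{A scalar fixed point problem}

For $b>0$, put
\begin{equation}\label{eq:w}
\theta_0:=\frac1{a+b},\qquad w:=b^2-k\theta_0,\qquad q_0:=ab+k\theta_0 .
\end{equation}
We consider the following equations for $(h,\theta,\theta',\psi)$, in which $y:=a+h$:
\begin{equation}\label{eq:ric}
y\theta+k\psi=1,\qquad y\theta'+\kappa\psi=1,\qquad 2a\psi=\theta\theta',\qquad h^2=w+\kappa\theta+k\theta' .
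\end{equation}
We also write $q:=ah+\kappa\theta$ and $q':=ah+k\theta'$. The equations are solved by factoring the quartic
\[
\chi(z):=(w-z^2)(a^2-z^2)+\kappa(a-z)+k(a+z).
\]

\begin{lemma}\label{lem:fact}
Let $b>0$, $\kappa>0$ and $0\leq k\leq\kappa/2$. Then \eqref{eq:ric} has exactly one solution with $y>0$ and $q>0$. It depends smoothly on $(b,k)$ and satisfies
\begin{equation}\label{eq:fact}
\chi(z)=(z^2+yz+q)(z^2-yz+q'),
\end{equation}
as well as $0<\theta,\theta'\leq1/y$, $0<\psi<1/\kappa$ and $h>b$.
\end{lemma}

\begin{proof}
We have $\chi(z)=z^4-(w+a^2)z^2-(\kappa-k)z+a(aw+k+\kappa)$. Since $aw+k>0$, we have $\chi(0)>0$. Since $\kappa>k$, the imaginary part of $\chi$ does not vanish elsewhere on the imaginary axis. The roots sum to zero, so each open half-plane contains at least one. The number of roots in the left half-plane is even, because $\chi(0)>0$. Hence it is two.

Thus \eqref{eq:fact} holds for exactly one triple $(y,q,q')$ with $y,q>0$, and then $q'>0$. The two factors are coprime, so they depend smoothly on the coefficients of $\chi$. Define
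\[
h=y-a,\qquad \theta=\frac{2a}{a^2+ay+q'},\qquad\theta'=\frac{2a}{a^2+ay+q},\qquad\psi=\frac{\theta\theta'}{2a}.
\]
From $\chi(-a)=2a\kappa$ and $\chi(a)=2ak$ we get $q=ah+\kappa\theta$ and $q'=ah+k\theta'$. The definitions of $\theta$ and $\theta'$ then become the first two equations in \eqref{eq:ric}. The coefficient of $z^2$ in \eqref{eq:fact} gives the last one.

Conversely, if \eqref{eq:ric} holds, the two sides of \eqref{eq:fact} have the same coefficients of $z^4,z^3,z^2,z$ and the same value at $z=-a$. So \eqref{eq:fact} holds, and so do the displayed formulas. This proves uniqueness. The bounds on $\theta,\theta',\psi$ follow from their positivity and \eqref{eq:ric}.

Finally, $\kappa y\theta=\kappa-k\kappa\psi>k$, so $h^2>w+k/y$. In terms of $\varphi(x):=x^2-k/(a+x)$, which increases on $[0,\infty)$, this reads $\varphi(h)>\varphi(b)>\varphi(0)$. If $h<0$, then $0<q'\leq ah+k/y$ would give
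\[
\varphi(h)-\varphi(0)=h\Big(h+\frac{k}{ay}\Big)<0 .
\]
Hence $h\geq0$, and therefore $h>b$.
\end{proof}

All these quantities are now functions of $b$. The fixed point equation is
\begin{equation}\label{eq:fp}
\Sigma(b)=s^2,\qquad\text{where}\quad \Sigma(b):=\frac1\psi\Big[m^2-w-\sigma^2\Big(m-b-\frac{h-b}n\Big)\Big].
\end{equation}
The forward and backward gains are
\begin{align*}
\Gamma_+&:=\Big(1-\frac1n\Big)\frac{\sigma^2}{2b}+\frac{\sigma^2(q+a^2)}{2nyq}+\frac{ns^2\theta^2}{2yq},\\
\Gamma_-&:=\Big(1-\frac1n\Big)\frac{\sigma^2(q_0+a^2)+s^2\theta_0^2}{2(a+b)q_0}+\frac{\sigma^2(q'+a^2)+s^2\theta'^2}{2nyq'} .
\end{align*}
Each of $q,q',q_0$ is at least as large as each of its two summands. Together with Lemma \ref{lem:fact}, this gives
\begin{equation}\label{eq:bounds}
\Gamma_-\leq\frac{\sigma^2}{2b}+\frac{s^2}{2ab(a+b)^3},\qquad \Gamma_\pm\leq\frac{\sigma^2}{2b}+\frac{s^2}{2k(a+b)^2}.
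\end{equation}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:crit}
Let $n\geq2$ and $\nu\leq\num$, and let $b>0$ solve \eqref{eq:fp}. For every initial state:

\noindent{\bf(i)} if $\Gamma_+<1$ and $\Gamma_-\leq1$, there is exactly one Nash equilibrium. In the original variables of \eqref{eq:model}, it is the process
\[
u^{*,i}_t=(m-b)\tilde X^i_t+(m-h)\bar X_t+\frac{1-c}{2r}\Big(\theta P_t+\alpha\beta\,\frac{(\alpha+\rho)\theta-k\psi}{(\alpha+\rho)(h+\rho/2)+k\theta'}\Big);
\]
{\bf(ii)} if $\Gamma_+\geq1$ and $\Gamma_-\leq1$, there is no Nash equilibrium;

\noindent{\bf(iii)} if $\Gamma_+<1$ and $\Gamma_->1$, the Nash equilibria form an infinite-dimensional affine space.

\noindent Conversely, if the game has exactly one Nash equilibrium for every initial state, then $\nu\leq\num$ and \eqref{eq:fp} has a solution $b>0$ with $\Gamma_+<1$ and $\Gamma_-\leq1$.
\end{theorem}

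\begin{proof}
{\it Step 1: change of variables.} For later use, we start from an arbitrary $u\in\cH^n$. Define $U^i,V^i\in\cS$ by
\begin{equation}\label{eq:ansatz}
\begin{aligned}
g^i&=(m-b)\tilde X^i+(m-h)\bar X+\theta P+U^i,\\
\pi^i&=\theta_0\tilde X^i+\theta'\bar X+\psi P+V^i,
\end{aligned}
\end{equation}
and put $\zeta^i:=\sigma D^{W^i}U^i+sD^{M^i}V^i$. By \eqref{eq:fp},
\begin{equation}\label{eq:zeta}
\sigma D^{W^i}g^i+sD^{M^i}\pi^i=(m^2-w)X^i+\zeta^i .
\end{equation}
Since $u=g+\xi$, the drifts of $\tilde X^i$ and $\bar X$ are
\begin{equation}\label{eq:drift}
-b\tilde X^i+\tilde U^i+\tilde\xi^i\qquad\text{and}\qquad -h\bar X+\theta P+\bar U+\bar\xi .
\end{equation}
Insert \eqref{eq:ansatz}--\eqref{eq:drift} into \eqref{eq:adj}. The coefficients of $\tilde X^i$, $\bar X$ and $P$ in $\dot U^i$ (first row) and $\dot V^i$ (second row) are
\begin{equation}\label{eq:coef}
\begin{array}{lll}
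w-b^2+k\theta_0,\qquad& w-h^2+\kappa\theta+k\theta',\qquad& y\theta+k\psi-1,\\[2pt]
(a+b)\theta_0-1,& y\theta'+\kappa\psi-1,& 2a\psi-\theta\theta'.
\end{array}
\end{equation}
They vanish by \eqref{eq:w} and \eqref{eq:ric}. With $Y^i:=(U^i,V^i)^\top$, what remains is
\begin{equation}\label{eq:UV}
\begin{aligned}
\dot{\tilde Y}{}^i&=-A(b,\theta_0,k)^\top\tilde Y^i-\big(\tilde\zeta^i+(m-b)\tilde\xi^i,\ \theta_0\tilde\xi^i\big)^\top,\\
\dot{\bar Y}&=-A(h,\theta',k)^\top\bar Y-\big(\bar\zeta+(m-h)\bar\xi+\theta f,\ \theta'\bar\xi+\psi f\big)^\top .
\end{aligned}
\end{equation}

Let $(G,H)$, $(G_0,H_0)$ and $(G_1,H_1)$ be the first rows of $e^{At}$ for the stable matrices $A=A(h,\theta,\kappa)$, $A(b,\theta_0,k)$ and $A(h,\theta',k)$, respectively. Let $\mathbf J$ be the orthogonal projection of $\R^n$ onto the constant vectors, and put
\begin{align*}
\mathbf G_+&:=e^{-bt}(I-\mathbf J)+G\mathbf J,&\mathbf H_+&:=nH\mathbf J,\\
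\mathbf G_-&:=G_0(I-\mathbf J)+G_1\mathbf J,&\mathbf H_-&:=H_0(I-\mathbf J)+H_1\mathbf J .
\end{align*}
Let $S_\pm$ be the operators of Lemma \ref{lem:iso} with these kernels. By \eqref{eq:H2}, their gains are $\Gamma_\pm$. Variation of constants in \eqref{eq:state} and \eqref{eq:drift} gives
\begin{equation}\label{eq:fwd}
X=X^0+\mathbf G_+*(U+\xi)+S_+X,
\end{equation}
where $X^0\in\cH^n$ is deterministic and is determined by the initial state and $f$.

Next solve \eqref{eq:UV} by Lemma \ref{lem:back}. The source $\zeta$ contributes to $\sigma D^{W^i}U^i_t+sD^{M^i}V^i_t$ the $i$-th coordinate of
\[
\int_t^\infty\big(\sigma\mathbf G_-(\tau-t)\zeta^{W^i}_{\tau,t}+s\mathbf H_-(\tau-t)\zeta^{M^i}_{\tau,t}\big)d\tau .
\]
By It\^o's isometry and the symmetry of the kernels, this coordinate is $(S_-^*\zeta)^i_t$. The deterministic source $f$ contributes nothing. Therefore
\begin{equation}\label{eq:bwd}
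\zeta=S_-^*\zeta+T\xi,
\end{equation}
where the bounded linear operator $T$ collects the contribution of $\xi$.

Finally, average \eqref{eq:state} and \eqref{eq:adj} over $i$, use \eqref{eq:zeta}, and take expectations. With $\partial=d/dt$, we get
\begin{align*}
(m+\partial)\Ex\bar X&=\Ex\bar g+\Ex\bar\xi,&(a+\partial)\Ex P&=f-\kappa\Ex\bar X,\\
(m-\partial)\Ex\bar g&=\Ex\big[(m^2-w)\bar X+\bar\zeta+P-k\bar\pi\big],&(a-\partial)\Ex\bar\pi&=\Ex\bar X .
\end{align*}
Elimination gives, in the sense of distributions on $(0,\infty)$,
\begin{equation}\label{eq:mean}
\chi(\partial)\Ex\bar X=(\alpha+\rho)f+(a^2-\partial^2)\big(\Ex\bar\zeta+(m-\partial)\Ex\bar\xi\big).
\end{equation}

{\it Step 2: the three cases.} By Theorem \ref{thm:man} and Lemma \ref{lem:foc}, $u$ is an equilibrium if and only if $\xi=0$. The equilibria thus form an affine set, and each of them determines an element $\zeta\in\ker(I-S_-^*)$.

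Suppose that $\Gamma_+<1$, and take any $\zeta$ in this kernel. Define $(U,V)$ by \eqref{eq:UV} with $\xi=0$. Then $\sigma D^{W^i}U^i+sD^{M^i}V^i=(S_-^*\zeta)^i=\zeta^i$. Equation \eqref{eq:fwd} has a unique solution $X\in\cH^n$, which determines $P\in\cS$. Define $(g,\pi)$ by \eqref{eq:ansatz} and set $u=g$. Reading Step 1 backwards, we see that \eqref{eq:state} and \eqref{eq:adj} hold. So $u\mapsto\zeta$ is an affine bijection from the set of equilibria onto $\ker(I-S_-^*)$. Lemma \ref{lem:iso}(ii) now gives (iii), and existence and uniqueness in (i).

In case (i) we have $\zeta=0$. Thus $\tilde Y=0$, and $\bar Y$ is a constant vector times $f$. The vector is found from
\[
(h+\rho/2)\bar U+k\bar V=\theta f,\qquad -\theta'\bar U+(\alpha+\rho)\bar V=\psi f,
\]
which gives the stated formula.

In case (ii), an equilibrium would have $\zeta=0$, so $U$ would be deterministic. By \eqref{eq:fwd} and Lemma \ref{lem:iso}(i), $\|\Ex X\|^2=(1-\Gamma_+)\|X\|^2\leq0$. Then \eqref{eq:mean} gives $f=0$, which is false.

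{\it Step 3: the converse.} Theorem \ref{thm:man} gives $\nu\leq\num$. Subtract from each equilibrium the one that starts at $0$. It follows that \eqref{eq:state} and \eqref{eq:adj}, with $u=g$ and $f=0$, have exactly one solution in $\cS$ for each initial state. Hence $(g_0,\pi_0)=\Pi(X_0,P_0)$ for a linear map $\Pi$.

Fix $t$ and freeze the path of $(W,N)$ up to time $t$. The later increments form an independent copy of $(W,N)$. By Fubini's theorem, for almost every frozen path the shifted process is a solution in $\cS$ starting at $(X_t,P_t)$. Therefore $(g_t,\pi_t)=\Pi(X_t,P_t)$.

By uniqueness, $\Pi$ commutes with permutations of the firms. So \eqref{eq:ansatz} holds with $U=V=0$ and some real numbers $b,h,\theta,\theta_0,\theta',\psi$. Define
\[
w:=m^2-\sigma^2\big(m-b-(h-b)/n\big)-s^2\psi,
\]
so that \eqref{eq:zeta} holds with $\zeta=0$. Compare drifts as $t\downarrow0$. Since the initial state is arbitrary, all six expressions in \eqref{eq:coef} vanish.

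The expected states are square-integrable for every initial state. By \eqref{eq:drift}, $b>0$ and $A(h,\theta,\kappa)$ is stable. Thus the coefficients are those of Lemma \ref{lem:fact}, and $b$ solves \eqref{eq:fp}. For $X_0\neq0$, Lemma \ref{lem:iso}(i) gives $(1-\Gamma_+)\|X\|^2=\|\Ex X\|^2>0$, so $\Gamma_+<1$. Part (iii) then forces $\Gamma_-\leq1$.
\end{proof}

\subsection{Small losses, and an example of non-uniqueness}

For small losses, manipulation is the only obstacle to an equilibrium. This holds uniformly in the number of firms and in the costs.

\begin{theorem}\label{thm:small}
Fix $\alpha,\rho,\mu,\sigma$, and write $\hat\nu:=\nu/\eta^2$. There are a constant $\hat\nu_0>0$ and a function $k^*:(0,\infty)\to(0,\infty)$, with $k^*(\hat\nu)\sim8a/\hat\nu^2$ as $\hat\nu\to0$, such that the following holds. If $\hat\nu\leq\hat\nu_0$, then for all $n\geq2$, all $\beta,r,c$ and every initial state, a Nash equilibrium exists if and only if
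\[
n\geq n^*:=\kappa/k^*(\hat\nu).
\]
It is then unique.
\end{theorem}

\begin{proof}
Since $s=k\sqrt{\hat\nu}$, the process $p/k$ in \eqref{eq:var} does not depend on $k$ when $\hat\nu$ is fixed. So $Q(v)$ is $\|v\|^2$ minus $k$ times a fixed bounded form. By Theorem \ref{thm:man}, the set
\[
\{k>0:Q\geq0\}=\{k>0:\hat\nu\leq F^*(k)/k^2\}
\]
is therefore an interval $(0,k^*(\hat\nu)]$, which is bounded by Lemma \ref{lem:F}. Testing the values $k=(1\pm\delta)8a/\hat\nu^2$ with that lemma shows that $k^*(\hat\nu)\sim8a/\hat\nu^2$. For $n<n^*$ there is no equilibrium, by Lemma \ref{lem:foc}.

Let $k\leq k^*(\hat\nu)$, and define $b_0>m$ by $(b_0^2-m^2)(a+b_0)=k/2$. Then $b_0\leq m+k^{1/3}$. If $\hat\nu_0$ is small enough, we have $k\leq9a/\hat\nu^2$, and hence
\begin{equation}\label{eq:small}
\hat\nu(a+b_0)\leq\hat\nu(a+m)+(9a\hat\nu)^{1/3}<1-\frac{\sigma^2}{2m}.
\end{equation}
At $b=b_0$, the bracket in \eqref{eq:fp} is at least $m^2-w=k/(2(a+b_0))$, and $1/\psi>\kappa\geq2k$. So $\Sigma(b_0)>k^2/(a+b_0)>s^2$. For large $b$ we have $\Sigma(b)<0$, because $h^2\leq b^2+(\kappa+k)/a$. Hence \eqref{eq:fp} has a solution $b>b_0$.

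Since $k\leq2(a+b_0)^3$, \eqref{eq:bounds} and \eqref{eq:small} give $\Gamma_\pm\leq\sigma^2/(2m)+\hat\nu(a+b_0)<1$. Theorem \ref{thm:crit}(i) applies.
\end{proof}

\begin{proposition}\label{prop:many}
For every $n\geq2$ there are parameters satisfying {\bf(A)} for which each reward is strictly concave in the firm's own control and, for every initial state, the Nash equilibria form an infinite-dimensional affine space.
\end{proposition}

\begin{proof}
Take $\rho=2$, $\mu=1$ and $\eta=c=1/2$, so that $m=2$. Let $a\to\infty$, put $\sigma=b=a^{-2}$, and choose $r$ so that $k=a$. Then $w\to-1$ and $q_0\to1$.

By Lemma \ref{lem:fact}, $\theta,\theta'\leq1/a$. So $h$ is bounded and $\psi\leq1/(2a^3)$. Now \eqref{eq:ric} shows that $a\theta$, $a\theta'$ and $2a^3\psi$ tend to $1$, and that $h\to\sqrt n$. Thus $\Sigma(b)\sim10a^3$, and we choose $\nu$ so that $s^2=\Sigma(b)$.

Since $F^*(k)\geq F_k(0)\geq2a^3(\ell(0)+2)\sim12a^3$, we have $\nu<\num$ for large $a$. The definitions of the gains give $\Gamma_+\to0$ and $\liminf\Gamma_-\geq5(1-1/n)>1$. We conclude by Theorems \ref{thm:man}(i) and \ref{thm:crit}(iii).
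\end{proof}

\section{Exact and Approximating Nash Equilibrium in Large Markets}\label{sec:large}

In this section $\alpha,\beta,\rho,\mu,\sigma,r,c$ and $\eta$ are fixed, and only $n$ and $\nu$ vary. The mean field game of \cite{JLY} therefore stays the same. Its characteristic equation can be written as
\[
(K+\alpha)(K+\mu)(K-\mu-\rho)=\kappa,
\]
and we let $K>\mu+\rho$ be the positive root. Our main result is the following.

\begin{theorem}\label{thm:large}
There exist $n_0$, $\delta>0$ and numbers $\nue\in(0,\num)$ such that, for all $n\geq n_0$ and every initial state:

\noindent{\bf(i)} if $\nu<\nue$, there is exactly one Nash equilibrium;

\noindent{\bf(ii)} if $\nu\geq\nue$, there is no Nash equilibrium, and
\[
\mathcal E(u)\geq\delta\Big(1-\frac{\nue}{\nu}\Big)^2\qquad\text{for all }u\in\mathbb U^n .
\]
Moreover, as $n\to\infty$,
\begin{align*}
\frac{\nue}{n}&\to C_1:=\frac{2\eta^2}{\kappa^2}\Big(1-\frac{\sigma^2}{2\mu+\rho}\Big)(\alpha+K)^2\Big[\kappa+a(\alpha+K)\Big(K-\frac\rho2\Big)\Big],\\
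\frac{\num}{n^2}&\to C_2:=\frac{2a\eta^2}{\kappa^2}\max_{0\leq h\leq m}(a+h)^2(m-h)(m+h-\sigma^2).
\end{align*}
\end{theorem}

\begin{remark}
A loss moves the price by an amount of order $\gamma/n$, so the price variance generated by one firm is of order $\nu/n^2$. This is what a single deviating firm can exploit. In equilibrium all $n$ firms respond to each loss, and the relevant quantity is $\nu/n$. This accounts for the two scales.
\end{remark}

The proof rests on two lemmas. Below, $C$ denotes positive constants that do not depend on $n$, $\nu$, the controls or the initial state.

\begin{lemma}\label{lem:roots}
There exist $b_1\in(0,m)$, $\Gamma_0<1$ and numbers $\nue\sim C_1n$ with the following property. For all large $n$ and all $\nu\leq\num$, equation \eqref{eq:fp} has a solution $b\in[b_1,2m]$ with $\Gamma_-\leq\Gamma_0$. This solution satisfies $\Gamma_+<1$ if $\nu<\nue$, and
\begin{equation}\label{eq:excess}
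1-\Gamma_+^{-1/2}\geq\frac1C\Big(1-\frac{\nue}{\nu}\Big)\qquad\text{if }\nu\geq\nue .
\end{equation}
\end{lemma}

\begin{proof}
Treat $\epsilon=1/n\in[0,1/2]$ as a continuous parameter, with $k=\kappa\epsilon$, and write $\Sigma_\epsilon$ for $\Sigma$. By Lemma \ref{lem:fact}, all quantities are smooth in $(\epsilon,b)$, and $\Sigma_0(b)=\ell(b)/\psi$.

We first bound $\Gamma_-$. The function $F_0(h)=2a((a+h)^+)^2\ell(h)$ has a maximizer $b_*\in(\sigma^2/2,m)$. The equation $F_0'(b_*)=0$ reads $2\ell(b_*)=(a+b_*)(2b_*-\sigma^2)$, that is,
\begin{equation}\label{eq:fold}
\frac{\sigma^2}{2b_*}+\frac{F^*(0)}{2ab_*(a+b_*)^3}=1 .
\end{equation}
By Lemma \ref{lem:fact}, $1/\psi\geq2ay^2>2a(a+b)^2$, so $\Sigma_0(b_*)>F^*(0)$. Choose $b_1\in(b_*,m)$ with $\Sigma_0(b_1)>F^*(0)$. We also have $\Sigma_0(2m)<0$, and $F^*(k)\to F^*(0)$ by Lemma \ref{lem:F}. Hence, for large $n$, equation \eqref{eq:fp} has a solution in $[b_1,2m]$ for every $s^2\in[0,F^*(k)]$. Since $b_1>b_*$, \eqref{eq:bounds} and \eqref{eq:fold} give a constant $\Gamma_0<1$ such that $\Gamma_-\leq\Gamma_0$ at all these solutions, for large $n$.

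We turn to $\Gamma_+$. Put $\vartheta:=ns^2=\kappa^2\nu/(\eta^2n)$. Then
\[
\Gamma_+=\Phi_\epsilon(b)+\vartheta\Psi_\epsilon(b),
\]
where $\Phi$ and $\Psi$ are smooth and positive, $\Phi_0(b)=\sigma^2/(2b)$, and $\Psi=\theta^2/(2yq)$. Choose $\vartheta_*$ with $\vartheta_*\Psi\geq2$ on $[0,1/2]\times[b_1,2m]$. For $\vartheta\geq\vartheta_*$ we have $\Gamma_+\geq2$.

Let $0\leq\vartheta\leq\vartheta_*$. The only zero of $\Sigma_0$ in $[b_1,2m]$ is $m$, and it is simple. By the implicit function theorem, for small $\epsilon$ the equation $\Sigma_\epsilon(b)=\epsilon\vartheta$ has exactly one solution in this interval. The solution is smooth in $(\epsilon,\vartheta)$ and equals $m$ at $\epsilon=0$. So $\Gamma_+$, as a function of $\vartheta$, converges in $C^1[0,\vartheta_*]$ to
\[
\frac{\sigma^2}{2m}+\vartheta\Psi_0(m).
\]
For large $n$ its derivative is at least $\Psi_0(m)/2$, and it equals $1$ at exactly one point $\vartheta_n\in(0,\vartheta_*)$. Moreover,
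\[
\vartheta_n\to\frac{1-\sigma^2/(2m)}{\Psi_0(m)} .
\]
Set $\nue:=n\eta^2\vartheta_n/\kappa^2$. Then \eqref{eq:excess} follows from the derivative bound on $[\vartheta_n,\vartheta_*]$, and from $\Gamma_+\geq2$ beyond $\vartheta_*$.

It remains to compute $\Psi_0(m)$. At $\epsilon=0$ and $b=m$,
\[
\chi(z)=(a-z)\big[(m^2-z^2)(a+z)+\kappa\big].
\]
The two roots in the right half-plane are $a$ and $K-\rho/2$. Hence $y=\alpha+K$, $h=K-\rho/2$ and $\theta=1/y$. This gives $1/\Psi_0(m)=2y^2(\kappa+ahy)$, and so $\nue/n\to C_1$.
\end{proof}

\begin{lemma}\label{lem:gap}
In the setting of Lemma \ref{lem:roots}, suppose that $\Gamma_+>1$. Then $\mathcal E(u)\geq(1-\Gamma_+^{-1/2})^2/C$ for all $u\in\mathbb U^n$.
\end{lemma}

\begin{proof}
We use Step 1 of the proof of Theorem \ref{thm:crit}. The triple $(1/n,b,s)$ stays in a compact set on which the three $2\times2$ matrices used there are stable. Their exponentials are therefore bounded by $Ce^{-t/C}$. These matrices act separately on the range and on the kernel of $\mathbf J$, which are orthogonal. So the bounds of Lemma \ref{lem:back} are uniform in $n$, and in particular $\|T\|\leq C$.

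Since $\Gamma_-\leq\Gamma_0<1$, equation \eqref{eq:bwd} gives $\|\zeta\|\leq C\|\xi\|$. By \eqref{eq:UV}, $U$ is the sum of a deterministic function and a process of norm at most $C\|\xi\|$. Hence \eqref{eq:fwd} takes the form
\[
X=X^{\rm det}+Z+S_+X,\qquad X^{\rm det}\text{ deterministic},\qquad\|Z\|\leq C\|\xi\| .
\]
Taking the inner product with $S_+X$, we obtain
\[
\Gamma_+\|X\|^2=\ip{X-Z}{S_+X}\leq\big(\|X\|+C\|\xi\|\big)\Gamma_+^{1/2}\|X\| .
\]
Thus $(\Gamma_+^{1/2}-1)\|X\|\leq C\|\xi\|$.

Now test \eqref{eq:mean} against a fixed nonnegative, nonzero smooth function with compact support in $(0,\infty)$. Since $f>0$ is fixed,
\[
1\leq C\big(\|\Ex\bar X\|+\|\Ex\bar\zeta\|+\|\Ex\bar\xi\|\big)\leq\frac C{\sqrt n}\big(\|X\|+\|\zeta\|+\|\xi\|\big)\leq\frac{C\|\xi\|}{\sqrt n\,(1-\Gamma_+^{-1/2})}.
\]
So some firm $i$ has $\|\xi^i\|\geq(1-\Gamma_+^{-1/2})/C$. Since $k$ and $s$ are bounded, $Q(v)\leq C'\|v\|^2$ with a uniform constant $C'$. By \eqref{eq:expand}, the admissible deviation $v=-\xi^i/C'$ gains at least $r\|\xi^i\|^2/C'$.
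\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
The limit of $\nue/n$ is given by Lemma \ref{lem:roots}. By Lemma \ref{lem:F}, $\num/n^2\to\eta^2F^*(0)/\kappa^2=C_2$. In particular, $\nue<\num$ for large $n$.

For $\nu<\nue$, part (i) follows from Lemma \ref{lem:roots} and Theorem \ref{thm:crit}(i). For $\nue\leq\nu\leq\num$, we have $\Gamma_+\geq1$ by \eqref{eq:excess}, so Theorem \ref{thm:crit}(ii) excludes an equilibrium. The bound on $\mathcal E$ is trivial at $\nu=\nue$, and otherwise follows from Lemma \ref{lem:gap} and \eqref{eq:excess}. For $\nu>\num$, Theorem \ref{thm:man}(ii) gives $\mathcal E(u)=\infty$ for every $u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} M. Ait Rami and X. Y. Zhou (2000). Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. {\it IEEE Trans. Automat. Control} 45, 1131--1143.

\bibitem{BK} O. J. Blanchard and C. M. Kahn (1980). The solution of linear difference models under rational expectations. {\it Econometrica} 48, 1305--1311.

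\bibitem{CL} R. Cellini and L. Lambertini (2004). Dynamic oligopoly with sticky prices: closed-loop, feedback, and open-loop solutions. {\it J. Dyn. Control Syst.} 10, 303--314.

\bibitem{Eng} J. Engwerda (2005). {\it LQ Dynamic Optimization and Differential Games}. Wiley.

\bibitem{FK} C. Fershtman and M. I. Kamien (1987). Dynamic duopolistic competition with sticky prices. {\it Econometrica} 55, 1151--1164.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines (2006). Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.} 6, 221--252.

\bibitem{HS} G. Huberman and W. Stanzl (2004). Price manipulation and quasi-arbitrage. {\it Econometrica} 72, 1247--1275.

\bibitem{JLY} C. Jiang, T. Li and J. Yu (2022). Approximating Nash equilibrium for production control with sticky price. arXiv:2204.03300.

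\bibitem{LL} J.-M. Lasry and P.-L. Lions (2007). Mean field games. {\it Jpn. J. Math.} 2, 229--260.

\bibitem{LSY} X. Li, J. Shi and J. Yong (2020). Mean-field linear-quadratic stochastic differential games in an infinite horizon. arXiv:2007.06130.

\bibitem{Oi} W. Y. Oi (1961). The desirability of price instability under perfect competition. {\it Econometrica} 29, 58--64.

\bibitem{SY} J. Sun and J. Yong (2016). Linear quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria. arXiv:1607.04526.

\bibitem{TL} S. Tang and X. Li (1994). Necessary conditions for optimal control of stochastic systems with random jumps. {\it SIAM J. Control Optim.} 32, 1447--1475.

\bibitem{WH} B. Wang and M. Huang (2019). Mean field production output control with sticky prices: Nash and social solutions. {\it Automatica} 100, 90--98.

\bibitem{WB} J. C. Willems and G. L. Blankenship (1971). Frequency domain stability criteria for stochastic systems. {\it IEEE Trans. Automat. Control} 16, 292--299.

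\bibitem{WLXZ} F. Wu, X. Li, J. Xiong and X. Zhang (2024). Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon. arXiv:2408.12818.

\bibitem{Count} {\it When do open-loop Nash equilibria of policy games exist? A counting identity}. Preprint, arXiv:2612.43572.

\end{thebibliography}

\end{document}
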